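# The Price of Learning for Gaussian Systems at High Sampling Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal learner pays more than a controller that knows its environment. This paper determines how fast the difference vanishes as the sampling rate $\lambda$ grows. The system is $\dot x=u$ in $\mathbb R^D$, with discounting and quadratic control cost. Its loss is drawn from a square-exponential Gaussian process and sampled with noise along the trajectory. The difference is $\exp(-\Theta((\log\lambda)^{5/11}))$ for a static loss, and $\exp(-\Theta((\log\lambda)^{1/3}))$ if the kernel is also square-exponential in time. For a static loss on the line, the constant in the exponent is found in closed form. It is attained by a learner that, after one small initial step, only follows plans for its posterior mean.

## 1 Introduction – The Price of Learning

A learner that moves continuously can only measure where it is, yet its best first move depends on places it has not visited. Hennig [1] formulated this problem for Gaussian process beliefs, with data arriving along the trajectory at Poisson rate $\lambda$. One approximation proposed there is the *average optimal controller*: draw systems from the belief, solve each as if it were known, and average the values. It was noted that this is too optimistic. We ask by how much, and in particular what faster sampling buys. We call the difference between the two values the *price of learning*.

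Earlier work suggests that the price should fall quickly. Aghion et al. [2] observed that, for an analytic payoff observed without noise, arbitrarily small experiments reveal everything. With noise, free movement and a compact domain, the average regret over $n$ samples under a square-exponential prior is at most $n^{-1/2}$ up to logarithms [3], and this is tight in one dimension [4]. Sublinear regret bounds are known for episodic control with Gaussian process models, in continuous time [5] and on unbounded state spaces [6]. There are also results on movement penalties [7], time-varying objectives [8], and the gap between optimal and certainty-equivalent control in a scalar linear system [9]. None of these concerns one discounted trajectory at high sampling rate, and I know of no earlier rate for that problem.

We find that the price falls more slowly than every power of $\lambda$. For the dynamics $\dot x=u$ and square-exponential priors, Theorem 1 shows, in every dimension, that its negative logarithm has order $(\log\lambda)^{5/11}$ for static losses and $(\log\lambda)^{1/3}$ for time-varying ones. Theorem 2 gives the exact constant for static losses on the line.

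The reason is roughly as follows. Exploring a window of size $e^{-a}$ costs about $e^{-a}$, and reveals the loss out to distance $r=\sqrt{\log\lambda/(2a)}$. This is an instance of stable analytic extrapolation [10, 11]. What lies beyond $r$ matters only if an informed controller would go there. In a static landscape that takes a long ramp. A ramp of height $b$ has probability about $e^{-cb^2r}$, and descending it takes time $r^2/b$, which is discounted. The best compromise is $b\approx r^{1/3}$, with weight $e^{-cr^{5/3}}$. Balancing $a$ against $r^{5/3}$ gives $5/11$. In a time-varying landscape, waiting already carries the controller a distance $r$ through space-time, with weight $e^{-cr}$, and this gives $1/3$.

Section 3 analyses the informed controller, Section 4 turns that analysis into bounds on all learners, and Section 5 sharpens both bounds on the line.

## 2 The Learning Problem

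The state obeys $\dot x=u$ in $\mathbb R^D$, with $x_0=0$. In the *static* case put $s=x$ and $d=D$. In the *time-varying* case put $s=(x,t/\ell)$ for a fixed $\ell>0$, and $d=D+1$. The loss $q$ is a centred Gaussian process on $\mathbb R^d$ with kernel $\theta^2e^{-|s-s'|^2/2}$. A path costs

$$J_q=\int_0^\infty e^{-t}\big[q(s_t)+\tfrac12|u_t|^2\big]\,dt .\tag{1}$$

At the times of a Poisson process of rate $\lambda$, the learner sees $q(s_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. A policy may use past samples and independent randomness. Let $v(s)$ be the least cost from $s$ when $q$ is known, with the discount restarted at $s$. The *regret* is $\mathcal R=J_q-v(0)\ge0$, and the price of learning is

$$\Delta(\lambda)=\inf_{\text{policies}}\mathbb E\,\mathcal R .$$

This is the model of [1] with known, trivial dynamics, and $\mathbb Ev(0)$ is the value of the average optimal controller. A general discount horizon $\gamma$, length scale $\ell_x$ and control cost $|u|^2/(2R)$ reduce to (1) by a change of units, which multiplies $\theta$ by $R\gamma^2/\ell_x^2$.

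Let $H$ be the reproducing kernel Hilbert space. It has an orthonormal basis $(e_\alpha)$, indexed by multi-indices, with

$$e_\alpha(s)=\theta e^{-|s|^2/2}\frac{s^\alpha}{\sqrt{\alpha!}},\qquad \sum_{|\alpha|=j}e_\alpha(s)^2=\theta^2e^{-|s|^2}\frac{|s|^{2j}}{j!}.\tag{2}$$

Thus $q=\sum\xi_\alpha e_\alpha$ with independent standard normal $\xi_\alpha$, and the same expansion holds around any centre. Showing only the index of the differentiated coordinate,

$$\partial e_j=\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1}.\tag{3}$$

We use three standard facts [12, 13].

- *Concentration.* If $|F(q+f)-F(q)|\le L\|f\|_H$ for all $f\in H$, then $\mathbb Ee^{z(F-\mathbb EF)}\le e^{z^2L^2/2}$.
- *Shifts.* For $Q\in H$ and symmetric $S$, we have $\mathbb P(q-Q\in S)\ge e^{-\|Q\|_H^2/2}\,\mathbb P(q\in S)$.
- *Šidák's inequality.* For centred jointly Gaussian $X_i$, we have $\mathbb P(|X_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.

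Constants $c,C>0$ may change from line to line and depend on fixed parameters. Write $B_r$ for the closed ball about $0$, and measure the size of a loss by

$$m(f)=1+\|f\|_{C^2(B_2)}+\sup_s\big(|f(s)|-\sqrt{|s|}\big)_+ .$$

Concentration gives $\mathbb Ee^{c\,m(q)^2}<\infty$. By Jensen's inequality, the same bound holds for every posterior mean.

**Lemma 1.** *Let $f$ be a smooth loss with $m(f)\le M$ and value $v$.*

*(a) Optimal paths exist from every $s$ and are $C^1$. The quantities $|v(s)|$, $\int e^{-t}|u|^2dt$ and $\int e^{-t}\sqrt{|s_t|}\,dt$ are at most $C(M+\sqrt{|s|})$. On $B_1$, $v$ is $CM$-Lipschitz in $x$.*

*(b) In the static case put $p=\sqrt{2(f-v)}$. The local slope of $v$ is at most $p$. Along an optimal path, $|u|=p$ and $\frac d{dt}v=-p^2$. If $D=1$, optimal paths are monotone.*

*(c) In the static case let $g=\partial_1f(x)$, $K\ge0$ and $t_0>0$. Suppose $\partial_1^2f\le K$ up to distance $t_0|g|/(1+2K)$ from $x$ along the first coordinate. Then $p(x)^2\ge(1-e^{-t_0})g^2/(1+2K)$. In particular, $p\ge|\partial_1f|/(3\sqrt M)$ on $B_1$.*

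*Proof.* (a) Hardy's inequality $\int e^{-t}|x_t-x_0|^2\le4\int e^{-t}|u|^2$ gives

$$\int e^{-t}\sqrt{|s_t|}\le\sqrt{|s|}+C+\tfrac14\int e^{-t}|u|^2 .$$

Comparison with standing still gives the bounds. The direct method gives existence, and the Euler–Lagrange equation gives regularity. An optimal path from $B_1$ stays in $B_{3/2}$ up to time $t_0=c/M$. Adding $z(1-t/t_0)_+$ to it changes its cost by at most $CM|z|$ for small $z$.

(b) Crossing a short segment at speed $b$ shows that the slope is at most $\inf_{b>0}(p^2+b^2)/(2b)=p$. Along an optimal path, $\frac d{dt}v=-\frac12(p^2+|u|^2)$. This is compatible with the slope bound only if $|u|=p$. Since $v$ decreases whenever the path moves, the path never returns to a point it has left.

(c) Move downhill along the first coordinate at speed $|g|/(1+2K)$ until time $t_0$, then stop. By Taylor's theorem this costs at most $f(x)-(1-e^{-t_0})g^2/(2+4K)$. For the last claim take $K=M$ and $t_0=1$. ∎

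## 3 How Far an Informed Controller Travels

Fix a measurable choice of optimal path from $0$. Define its mean discounted occupation measure $\nu$, and the tail $\Pi$ of that measure, by

$$\int f\,d\nu=\mathbb E\int_0^\infty e^{-t}f(s_t)\,dt,\qquad \Pi(r)=\nu(|s|\ge r).$$

The following constants will recur:

$$\varsigma=\sqrt{2\pi}\,\theta^2,\qquad \beta=\min_{z>0}\Big[\frac{3}{5\sqrt5\,z}+\frac{z^2}{2\varsigma}\Big]=\frac3{10}\Big(\frac9\varsigma\Big)^{1/3}.$$

### 3.1 Static Losses: Long Journeys Need Large Losses

Put $Z_r(f)^2=\int_M^r\max_{|x|=\rho}f(x)^2\,d\rho$.

**Lemma 2.** *There is $C_1$ such that, if $m(f)\le M$ and $C_1M<r\le M^2$, an optimal path from $B_1$ needs time at least*

$$\frac3{5\sqrt5}\,\frac{(r-C_1M)^{5/2}}{Z_r(f)+\sqrt r}$$

*to reach $|x|=r$.*

*Proof.* Let $T$ be the arrival time, $w_t=v(x_t)$ and $\rho_t=\max_{t'\le t}|x_{t'}|$. The measure $d\rho$ is at most $p\,dt$, and it lives on the times when $|x_t|=\rho_t$. We have $\int_0^Tp^2dt=w_0-w_T\le CM$, so the times with $p>1$ have $d\rho$-measure at most $CM$. Hence the set $G$ of times with $p\le1$ and $\rho\ge M$ has measure at least $L=r-C_1M$.

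On $G$ we have $|w|\le|f|+\frac12$, so $\int_Gw^2d\rho\le Y^2$ with $Y=Z_r(f)+\sqrt r$. For every $b>0$, Cauchy–Schwarz and $dw=-p^2dt$ give

$$L-\frac{Y^2}{b^2}\le\int_0^T\Big(1-\frac{w^2}{b^2}\Big)_+p\,dt\le\sqrt{\frac{16\,bT}{15}}.$$

Choose $b=Y\sqrt{5/L}$. ∎

The parabola in this proof solves the classical extremal problem behind the Epanechnikov kernel [14].

Next we bound $Z_r(q)$. Let $\|f\|_H\le1$, $\|g\|_{L^2}\le1$ and $|y(\rho)|=\rho$. Since $|y(\rho)-y(\rho')|\ge|\rho-\rho'|$,

$$\Big(\int g(\rho)f(y(\rho))\,d\rho\Big)^2\le\theta^2\iint|g(\rho)g(\rho')|\,e^{-(\rho-\rho')^2/2}\,d\rho\,d\rho'\le\varsigma .$$

So $Z_r$ is $\sqrt\varsigma$-Lipschitz along $H$. Its mean is at most $\sqrt r\,\mathbb E\max_{B_r}|q|=O(\sqrt{r\log r})$. Concentration therefore gives

$$\mathbb P\big(Z_r(q)+2\sqrt r\ge zr^{5/6}\big)\le\exp\big[-(z^2/(2\varsigma)-o(1))\,r^{5/3}\big].$$

Split the range of $z$ into finitely many short intervals and a tail. When $M=o(r)$, this yields

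$$\mathbb E\,\omega_r(q)\le e^{-(\beta-o(1))r^{5/3}},\qquad\text{where}\quad \omega_r(f)=\exp\Big[-\frac3{5\sqrt5}\frac{(r-C_1M)^{5/2}}{Z_r(f)+2\sqrt r}\Big].\tag{4}$$

The bound also holds with one coefficient of $q$ deleted, around any centre, since deletion increases neither the mean nor the Lipschitz constant.

With $M=r^{11/12}$, Lemma 2 gives $\Pi(r)\le\mathbb E\omega_r(q)+\mathbb P(m(q)>M)\le e^{-(\beta-o(1))r^{5/3}}$.

### 3.2 Static Losses: Ramps

Write $x=(x_1,x_\perp)$. Call a real Schwartz function on $\mathbb R$ with compactly supported Fourier transform a *profile*. Profiles are dense in Schwartz space.

**Lemma 3.** *Fix a profile $P$ and $\iota\in\{0,1\}$, and put*

$$Q(x)=\big[r^{1/3}P(x_1/r)+\iota e^{-x_1^2/2}\big]e^{-|x_\perp|^2/2}.$$

*With probability at least $\exp[-(\|P\|_2^2/(2\varsigma)+o(1))r^{5/3}]$, we have $|q-Q|\le C\log(r+|x|)$ everywhere, and $\|q-Q\|_{C^2}\le C/r$ on the tube $|x_1|\le2r$, $|x_\perp|\le2$.*

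*Proof.* For $D=1$, $\|f\|_H^2=(2\pi\varsigma)^{-1}\int|\hat f(k)|^2e^{k^2/2}dk$. By (2), multiplication by $e^{-|x_\perp|^2/2}$ is an isometry into the $D$-dimensional space. Hence $\|Q\|_H^2=(\|P\|_2^2/\varsigma+o(1))r^{5/3}$.

Expand $q$ around each $y\in\mathbb Z^D$. Require that all coefficients satisfy $|\xi^y_\alpha|\le2^{|\alpha|}/r$ for the $O(r)$ centres within $\sqrt D$ of the tube, and $|\xi^y_\alpha|\le2^{|\alpha|}\log(r+|y|)$ for the others. Since $\sum_\alpha2^{|\alpha|}\|e_\alpha\|_{C^2(B_{\sqrt D})}<\infty$, this symmetric event implies the stated bounds with $Q=0$. By Šidák's inequality its probability is at least $\exp(-Cr\log^{D+1}r)$. Now shift by $Q$. ∎

Take $\iota=0$ and a profile with $|P(z)+2+z|+|P'(z)+1|\le1/10$ on $[-1,1]$. On the event of Lemma 3, Hardy's inequality gives $|v|\le Cr^{1/3}$ on $B_r$. Consider the optimal path from $0$ while it is in $B_r$.

- Inside the tube, $|\partial_1q|\ge cr^{-2/3}$ and $\partial_1^2q\le1$. So $p\ge cr^{-2/3}$ by Lemma 1(c).
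- Outside the tube, $q\ge-\frac12r^{1/3}$, while $v(x_t)\le v(0)\le q(0)\le-r^{1/3}$. So $p\ge1$.

Since $\frac d{dt}v=-p^2$, the path spends total time at most $Cr^{1/3}r^{4/3}$ in $B_r$. It follows that $\Pi(r)\ge e^{-Cr^{5/3}}$.

### 3.3 Time-Varying Losses

Here $\Pi(r)\ge e^{-\ell r}$ trivially. For the upper bound, fix an integer $T\ge1$, and let $\mathcal E=\int_0^T|u|^2dt$ along the optimal path. Using $(x,t)$ as arguments, put

$$F(x,t)=\int_0^\infty e^{-t'}q(x,t+t')\,dt'-q(x,t).$$

Standing still shows that $v-q\le F$. Along the path, $\frac d{dt}v=v-q-\frac12|u|^2$. With Lemma 1(a) and $|x_T|\le\sqrt{T\mathcal E}$, this gives

$$\tfrac12\mathcal E\le Cm(q)+CT+\tfrac1{16}\mathcal E+\int_0^TF(x_t,t)\,dt .$$

Let $y_n\in\mathbb Z^D$ be nearest to $x_n$. For $n\le t\le n+1$, both $|x_t-y_n|^2$ and $|y_{n+1}-y_n|^2$ are at most $2\int_n^{n+1}|u|^2+C$. Define $F_n(y)=\sup\{F(x,t)-\frac18|x-y|^2: x\in\mathbb R^D,\ n\le t\le n+1\}$. Then

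$$\tfrac1{16}\mathcal E\le Cm(q)+CT+\sum_{n<T}\Big[F_n(y_n)-\tfrac1{16}|y_{n+1}-y_n|^2\Big].\tag{5}$$

For a fixed sequence $(y_n)$, the variable $Cm(q)+\sum F_n(y_n)$ has mean at most $CT$, by stationarity. It is $C\sqrt T$-Lipschitz along $H$, because the kernel matrix of $T$ points in consecutive unit time intervals has absolute sum at most $CT$. So its exponential has mean at most $e^{CT}$. Exponentiating (5) and summing over all sequences with $y_0=0$ gives $\mathbb Ee^{\mathcal E/16}\le e^{CT}$.

Now take $T=\lfloor c'r\rfloor$ with $c'$ small. Reaching $|s|=r$ by time $T$ requires $\mathcal E\ge r^2/(4T)$, which has probability at most $e^{-T}$. Hence $\Pi(r)\le2e^{-T}$.

To summarise, as $r\to\infty$,

$$-\log\Pi(r)\asymp r^{5/3}\quad\text{(static)},\qquad -\log\Pi(r)\asymp r\quad\text{(time-varying)}.\tag{6}$$

## 4 Optimal Learning from a Small Window

From now on, $\Lambda=\log\lambda$ and $M=\Lambda^{1/4}$. Call $f$ *tame* if $m(f)\le M$. Call a quantity *negligible*, written $\mathcal N$, if it is $O(e^{-c\sqrt\Lambda})$. The loss and each posterior mean are tame outside an event of negligible probability, and $\Pi(\sqrt\Lambda)$ is negligible by (6). Such events can be discarded: by Lemma 1(a), the quantities we drop on them have second moments at most $\Lambda^C$, or are nonnegative regrets in a lower bound.

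Fix a small $\eta>0$. The following estimates are uniform over the scales

$$h=e^{-a},\qquad \Lambda^{1/4}\le a\le\Lambda^{1/2},\qquad r_h=\sqrt{\Lambda/(2a)} .$$

Note that $h^{r_h^2}=\lambda^{-1/2}$, while $h^{-1}$ and $\Lambda^{Cr_h^2}$ are both $\lambda^{o(1)}$.

### 4.1 What the Samples Reveal

Let $W$ be the window $|x|\le\Lambda h$, $0\le t\le h$.

**Lemma 4.** *Let $\|\psi\|_H\le1$, with $\psi$ spanned by the $e_\alpha$ with $|\alpha|\ge(1+\eta)r_h^2$. Then $\|\psi\|_{C^1(W)}\le\lambda^{-1/2-\eta/3}$ for large $\lambda$. For any policy, the runs under losses $f$ and $f+z\psi$, stopped on leaving $W$, differ in total variation by at most $C|z|\lambda^{-\eta/3}$.*

*Proof.* By (2), (3) and Cauchy–Schwarz, $\psi$ and $\nabla\psi$ are at most $(C\Lambda h)^{(1+\eta)r_h^2-1}$ on $W$. The relative entropy of the stopped runs is at most $\lambda hz^2\sup_W\psi^2/(2\sigma^2)$. Apply Pinsker's inequality. ∎

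For the converse, let $k=\lceil r_h^2\rceil$. On each of the $d$ axes choose $k+1$ subsets of $[-Ch,Ch]$, at mutual distance at least $h\Lambda^{-C}$. These are points on the first $d-1$ axes, and intervals or points on the last. Call their products *cells*.

**Lemma 5.** *If every cell contains at least $\lambda h\Lambda^{-C}$ samples, and $\mu$ is the posterior mean, then the posterior expectation of $\|q-\mu\|_{C^1(B_{(1-\eta)r_h})}$ is negligible.*

*Proof.* Adaptive sampling does not change the Gaussian posterior formulas. So the posterior standard deviation of $\xi_\alpha$ is the supremum of $|c_\alpha|$ over functions $f=\sum c_\alpha e_\alpha$ with

$$\sum c_\alpha^2+\sigma^{-2}\sum_{\text{samples}}f(s_i)^2\le1 .$$

For such $f$, each cell contains a point where $|f|\le\lambda^{-1/2+o(1)}$. By (2), the terms of degree above $k$ contribute at most $(Ch)^k$ there. Hence the polynomial $\sum_{|\alpha|\le k}c_\alpha s^\alpha/\sqrt{\alpha!}$ is also at most $\lambda^{-1/2+o(1)}$ in absolute value at these points.

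Apply Lagrange interpolation in the last coordinate and then in the others. After scaling by $h$, each step loses a factor of at most $\Lambda^{Ck}$. Thus $|c_\alpha|\le h^{-|\alpha|}\lambda^{-1/2+o(1)}$ for $|\alpha|\le k$. This is at most $\lambda^{-\eta/3}$ when $|\alpha|\le(1-\eta)r_h^2$.

For larger $|\alpha|$, the standard deviation is at most $1$, and $|s|^2\le(1-\eta)|\alpha|$ on the ball. There (2) and (3) bound $e_\alpha$ and its gradient by $Ce^{-c|\alpha|}$. Sum over $\alpha$, using $r_h^2\ge\sqrt\Lambda/2$. ∎

### 4.2 A Learner That Looks Once

Divide $[0,h]$ into $2k+2$ equal slots. In every other slot, tour the grid $\{0,h/k,\dots,h\}^D$ and return to $0$. This can be done at speed at most $\Lambda^C$, pausing for at least $h\Lambda^{-C}$ at each grid point. The expected cost is at most $\Lambda^Ch$. Outside an event of negligible probability, the Poisson sample counts satisfy Lemma 5.

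At time $h$, draw $\tilde q$ from the posterior and follow its optimal path forever. As usual in posterior sampling [15], $\tilde q$ has the law of $q$. So the remaining expected cost is

$$e^{-h}\Big[\mathbb Ev(0)+\mathbb E\int e^{-t}(q-\tilde q)(s_t)\,dt\Big],$$

and the mean occupation measure of this path is $\nu$, shifted by $O(h)$. On $B_{(1-\eta)r_h}$, the expected supremum of $|q-\tilde q|$ is negligible. Outside, $|q-\tilde q|\le2M+2\sqrt{|s|}$ for tame losses. By (6), the region $|s|\ge\sqrt\Lambda$ contributes negligibly. Therefore

$$\Delta(\lambda)\le\Lambda^C\big[h+\Pi((1-2\eta)r_h)\big]+\mathcal N.\tag{7}$$

### 4.3 A Bound for Every Learner

The idea is that a learner with small regret would reveal the slope of $v$ through its own motion. That slope is correlated with coefficients which it cannot yet see.

Fix any policy. If its path stays in $W$ up to time $h$, put

$$A=\int_0^he^{-t}\big[(1-t/h)\,\partial_1q(s_t)-u_{1,t}/h\big]\,dt,$$

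and otherwise put $A=0$. Integration by parts gives $|A|\le\Lambda+m(q)$. Identify a number $z$ with the point $(z,0,\dots,0)$. For tame $q$ and $|z|\le h$, we claim that

$$v(z)-v(0)\le\mathcal R+zA+z^2/h.\tag{8}$$

If the path stays in $W$, add $z(1-t/h)_+$ to its first coordinate and expand the cost to second order. If it leaves earlier, it has spent at least $\frac12e^{-h}\Lambda^2h$ on control. Compared with standing still, it has gained at most $CM\Lambda h$ in loss and continuation value, by Lemma 1(a). Then $\mathcal R\ge\Lambda^2h/3$, which exceeds $v(z)-v(0)\le CMh$. This proves (8).

Let $\psi=\sum c_\alpha e_\alpha$ be a unit vector as in Lemma 4, and put $\zeta=\sum c_\alpha\xi_\alpha$. Outside an event of negligible probability, $|\zeta|\le\Lambda$. Multiply (8) for $z$ by $\Lambda+\zeta$, multiply (8) for $-z$ by $\Lambda-\zeta$, and add. Stationarity gives $\mathbb Ev(\pm z)=\mathbb Ev(0)$, so

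$$\mathbb E\big[\zeta\,(v(z)-v(-z))\big]\le2\Lambda\,\mathbb E\mathcal R+2z\,\mathbb E[\zeta A]+2\Lambda z^2/h+\mathcal N.\tag{9}$$

The map $q\mapsto q-2\zeta\psi$ preserves the prior and reverses $\zeta$. By Lemma 4, it changes $\mathbb E[A\mid q]$ by at most $C|\zeta|(\Lambda+m(q)+|\zeta|)\lambda^{-\eta/3}$. Hence $\mathbb E[\zeta A]$ is negligible.

The value is a concave Lipschitz function of $\zeta$. Its derivative, where it exists, is $\int e^{-t}\psi(s_t)dt$ along any optimal path. By Gaussian integration by parts and stationarity, the left side of (9) equals

$$\int[\psi(s+z)-\psi(s-z)]\,d\nu=2zg+O(z^2),\qquad g=\int\partial_1\psi\,d\nu .$$

Here $|g|\le C$. Choosing $z=hg/(4\Lambda)$ gives

$$\mathbb E\mathcal R\ge\frac{hg^2}{8\Lambda^2}-\mathcal N.\tag{10}$$

It remains to choose $\psi$. Suppose $(1+\eta)r_h\le|s|\le\sqrt\Lambda$, and let $\alpha_i$ be the largest even integer not exceeding $s_i^2$. Then $(1+\eta)r_h^2\le|\alpha|\le\Lambda$, and Stirling's formula gives $e_\alpha(s)\ge\Lambda^{-C}$. There are at most $\Lambda^C$ such indices, and all these $e_\alpha$ are nonnegative everywhere. So one of them satisfies

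$$\int e_\alpha\,d\nu\ge\Lambda^{-C}\Pi((1+\eta)r_h)-\mathcal N .$$

Let $\alpha^*$ be $\alpha$ with its first entry raised to $2\lceil\Lambda\rceil$. Iterate (3) in the form

$$e_{j-1}=j^{-1/2}\partial e_j+\sqrt{(j+1)/j}\;e_{j+1}.$$

This gives $e_\alpha=\partial_1\psi_0+b\,e_{\alpha^*}$, where $b$ and $\|\psi_0\|_H$ are at most $\Lambda^C$, and $\psi_0$ involves only degrees above $|\alpha|$. The integral $\int e_{\alpha^*}d\nu$ is negligible, by (2) on $B_{\sqrt\Lambda}$ and by (6) outside it. Taking $\psi=\psi_0/\|\psi_0\|_H$ in (10) gives

$$\Delta(\lambda)\ge\Lambda^{-C}h\,\Pi((1+\eta)r_h)^2-\mathcal N.\tag{11}$$

In the static case choose $a=\Lambda^{5/11}$, so that $r_h^{5/3}\asymp a$. In the time-varying case choose $a=\Lambda^{1/3}$, so that $r_h\asymp a$. Both exponents are below $1/2$, so $\mathcal N$ does not matter. Equations (6), (7) and (11) now prove the central result.

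**Theorem 1.** *For the model of Section 2, with any fixed $D\ge1$ and $\theta,\sigma,\ell>0$, as $\lambda\to\infty$,*

$$-\log\Delta(\lambda)\asymp\begin{cases}(\log\lambda)^{5/11}&\text{for a static loss},\\ (\log\lambda)^{1/3}&\text{for a time-varying loss.}\end{cases}$$

### Digression: What the Rates Measure

Both rates concern expected cost. The static lower bound comes from rare landscapes containing a long ramp, so it does not describe a typical draw. It also needs an unbounded state space. The time-varying lower bound needs no rare landscape: it uses only $\Pi(r)\ge e^{-\ell r}$. In both cases, the noise level $\sigma$ enters only through lower-order terms in the exponents of our bounds.

## 5 The Exact Constant on the Line

Now let the loss be static and $D=1$. The two sides of (7) and (11) combine $h$ and $\Pi$ differently. We will see that the correct exponent comes from the product of $h$ and $e^{-\beta r_h^{5/3}}$. Accordingly, define

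$$\kappa=\min_{z>0}\big[z+\beta(2z)^{-5/6}\big]=\frac{11}5\Big(\frac{81}{2^{18}\pi\theta^4}\Big)^{1/11}\approx0.951\,\theta^{-4/11}.\tag{12}$$

The minimum is attained at $z=5\kappa/11$.

The regret incurred by a path from $y$ up to time $\tau$ is

$$\int_0^\tau e^{-t}\big[q+\tfrac12u^2\big]dt+e^{-\tau}v(x_\tau)-v(y)=\int_0^\tau e^{-t}\Big[\tfrac12p^2+\tfrac12u^2+\tfrac d{dt}v(x_t)\Big]dt.\tag{13}$$

The integrand on the right is nonnegative by Lemma 1(b).

### 5.1 A Greedy Learner

Put $h_0=\exp(-2\kappa\Lambda^{5/11})$ and $h_j=2^jh_0$. Let $n$ be the last index with $h_n\le\exp(-\Lambda^{1/3})$. The *greedy learner* first moves to $h_0$ at unit speed. Stage $j$ begins when $|x|$ first equals $h_j$. The learner then computes its posterior mean $\mu_j$, and follows a $\mu_j$-optimal path until $|x|=h_{j+1}$. In stage $n$ it follows that path forever.

The initial step has expected regret at most $Ch_0$. The remaining regret is at most $\sum_j\mathcal R_j$, where $\mathcal R_j$ is (13) for stage $j$ with the clock restarted.

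Fix $j$, and write $h=h_j$ and $r=(1-\eta)r_h$. Then $M=o(r)$ and $r\le M^2$. If stage $j$ is reached, the preceding stage (or the initial step) has crossed $[h/2,h]$ or its mirror image. It did so along a path fixed in advance, at speed at most $C\sqrt M$ if the previous mean was tame. By Lemma 5 and Markov's inequality, we may therefore assume that $q$ and $\mu_j$ are tame and that

$$\|q-\mu_j\|_{C^1(B_r)}\le\delta$$

for a deterministic, negligible $\delta$.

Treat the two possible starting points $y=\pm h$ separately, and add the resulting bounds. Write $q=q^\circ+\xi\,e_1(\cdot-y)$, where $\xi=q'(y)/\theta$ is standard normal and independent of $q^\circ$. The function $e_1$ is tiny beyond distance $M-1$, so $Z_r(q)$ and $Z_r(\mu_j)$ are at most $Z_r(q^\circ)+\sqrt r$. By Lemmas 1(a) and 2, every optimal path from $B_1$, for either loss, satisfies

$$\int e^{-t}|q-\mu_j|(x_t)\,dt\le\omega:=\delta+CM\omega_r(q^\circ).$$

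The variable $\omega$ is independent of $\xi$. Let $\hat p$ be the speed function of $\mu_j$. The two value functions differ by at most $\omega$ on $B_1$, and the planned path costs at most $v(y)+2\omega$. Hence

$$\mathcal R_j\le2\omega,\qquad |p^2-\hat p^2|\le4\omega\ \text{ on }B_1.\tag{14}$$

In the last stage $r^{5/3}\asymp\Lambda^{5/9}$, so (4) and (14) make $\mathbb E\mathcal R_n$ negligible. For $j<n$ we must gain a further factor $h$.

**Small slope.** The event $|q'(y)|\le\Lambda h$ contributes at most $C\Lambda h\,\mathbb E\omega$, by (14) and independence.

**Wrong speed.** Suppose instead that $|q'(y)|>\Lambda h$. On $I=[-2h,2h]$, both $|q'|$ and $|\mu_j'|$ are at least $|q'(y)|/2$. By Lemma 1(c), $p$ and $\hat p$ are at least $|q'(y)|/(6\sqrt M)$ there. So the stage lasts at most $18\sqrt Mh/|q'(y)|$.

If the planned path and the true optimal path from $y$ have the same direction, the bracket on the right of (13) equals $\frac12(p-\hat p)^2\le2\omega$. Integrating over $\xi$ bounds this contribution by $\Lambda^Ch\,\mathbb E\omega$.

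**Wrong direction.** If the directions differ, that bracket is larger by at most $2p\hat p$. This adds at most $2\int_Ip\,dx$ to the regret.

On $B_1$, Lemma 1 gives $|(p^2)'|\le2|q'|+2|v'|\le8\sqrt Mp$, so $p$ is $4\sqrt M$-Lipschitz. Since $p(y)\ge\Lambda h/(3\sqrt M)$, we have $p\le2p(y)$ on $I$. The extra regret is thus at most $16h\,p(y)$. The Lipschitz bound also shows that the true optimal path keeps its speed within a factor $2$ of $p(y)$ for time $1/\Lambda$.

Fix $q^\circ$, and regard $v(y)$ as a concave function $V(\xi)$. Optimal paths are monotone, and $e_1$ has the sign of its argument. So, for almost every $\xi$ under consideration, the true optimal path $x^*$ satisfies

$$|V'(\xi)|=\int e^{-t}|e_1(x^*_t-y)|\,dt\ge c\,p(y)/\Lambda^2 .$$

The two paths lie on opposite sides of $y$, and both cost at most $V(\xi)+2\omega$. Whichever way $\xi$ is changed, one of them does not become more expensive. Therefore $V(\xi)\ge\sup V-2\omega$. By concavity,

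$$\int|V'(\xi)|\,\mathbf 1\{V(\xi)\ge\sup V-2\omega\}\,d\xi\le4\omega .$$

So the extra regret also has expectation at most $\Lambda^Ch\,\mathbb E\omega$.

Summing over the stages and using (4) gives

$$\mathbb E\mathcal R\le\Lambda^C\Big[h_0+\max_jh_j\exp\big(-(\beta-o(1))\,((1-\eta)r_{h_j})^{5/3}\big)\Big]+\mathcal N .$$

The policy does not depend on $\eta$. Letting $\eta\to0$ and using (12), we obtain

$$\mathbb E\mathcal R\le\exp\big[-(\kappa-o(1))\Lambda^{5/11}\big].\tag{15}$$

### 5.2 A Watershed above a Ramp

For the matching lower bound, we place the learner where the choice between left and right depends on the far end of a ramp.

**The ramp.** Put $b=(3\varsigma)^{1/3}$. Let $P_*$ be the decreasing function on $[0,1]$ whose values have density $\frac3{4b}(1-w^2/b^2)$ on $[-b,b]$. Then

$$\int_0^1\frac{dz}{|P_*'|}=\frac3{5b}=\frac{2\beta}3,\qquad \frac1{2\varsigma}\int_0^1P_*^2=\frac{b^2}{10\varsigma}=\frac\beta3 .$$

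Trim the two ends of $P_*$, rescale to $[0,1]$, cut off smoothly just outside, and approximate in Schwartz space. This gives a profile $P$ with $P'<0$ on $[0,1]$, $\int_0^1|P'|^{-1}<2\beta/3+\eta$ and $\|P\|_2^2/(2\varsigma)<\beta/3+\eta$.

Take $a=\frac5{11}\kappa\Lambda^{5/11}$ and $h=e^{-a}$, so that $\beta r_h^{5/3}=\frac6{11}\kappa\Lambda^{5/11}$. Let $k$ be the least odd integer above $(1+\eta)r_h^2$, and put

$$r=\sqrt k,\qquad T=(2\beta/3+\eta)r^{5/3},\qquad \epsilon=\Lambda^{-4}e^{-T}.$$

For small $\eta$ we have $T\le0.9a$, so $\Lambda h=o(\epsilon)$. Let $\mathcal A$ be the event of Lemma 3 for this $P$, with $\iota=1$.

**The watershed.** Let $v_0$ be the value for the loss $e^{-x^2/2}$. Then $v_0(x)<e^{-x^2/2}$ everywhere. For $x\ne0$ this follows from Lemma 1(c). At $0$, uniform motion at a small speed $z$ costs $1-z^2/2+O(z^4)$. Also $v_0(0)>0$, so we can fix $y_0$ with $v_0(\pm y_0)<v_0(0)$. Put $I_0=[-y_0,y_0]$.

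On $\mathcal A$, we have $|q(x)-r^{1/3}P(0)-e^{-x^2/2}|\le o(1)(1+x^2)$. By Hardy's inequality, $v-r^{1/3}P(0)$ converges to $v_0$ uniformly on $I_0$. Hence $c\le p\le C$ on $I_0$, and $v$ attains its maximum over $I_0$ at a point $y^*$ at distance at least $c$ from the ends. Since $v$ decreases along optimal paths, those starting in $I_0\setminus\{y^*\}$ move away from $y^*$. In particular, $v'=p$ on $I_0$ to the left of $y^*$.

Consider an optimal path from $y^*+\epsilon$. It reaches $y_0$ in bounded time. On $[y_0,r]$ we have $|q'(x)|\ge(1-o(1))r^{-2/3}|P'(x/r)|$. Apply Lemma 1(c) in two ranges.

- On $[y_0,\log r]$, take $t_0=1$ and $K=O(1)$. This gives $p\ge cr^{-2/3}$.
- On $[\log r,r]$, take $t_0=r^{1/3}$ and $K=o(1)$. This gives $p\ge(1-o(1))|q'|$.

So the path reaches $r$ by time $T$. Its speed on the way is at most $Cr^{1/6}$.

**An invisible change.** Let $y\in[y^*-2\epsilon,y^*-\epsilon]$. Put $\psi_y=\Lambda^{-1}e_k(\cdot-y)$ and $\tilde q=q-\psi_y$, with value $\tilde v$ and speed function $\tilde p$. Since $\psi_y$ is uniformly small, $c\le\tilde p\le C$ on $I_0$.

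The function $\psi_y$ is positive to the right of $y$. By Stirling's formula it is at least $c\Lambda^{-1}k^{-1/4}$ on $[r-1,r]$. The path just considered therefore gains at least $\Lambda^{-2}e^{-T}=\Lambda^2\epsilon$ under $\tilde q$. Both value functions are $C$-Lipschitz on $I_0$, so

$$\tilde v(x)\le v(x)-\epsilon\qquad\text{for }|x-y|\le\Lambda h .$$

On the other hand, $\psi_y\le\lambda^{-1/2}$ on $(-\infty,y+\Lambda h]$, by Lemma 4 and because $k$ is odd. A nonincreasing path from such an $x$ thus costs at least $v(x)-\lambda^{-1/2}>\tilde v(x)$ under $\tilde q$. All $\tilde q$-optimal paths from this window go right, and so $\tilde v'=-\tilde p$ there.

For any path in the window, the brackets on the right of (13) for the two losses now add up to

$$\tfrac12(u+p)^2+\tfrac12(u-\tilde p)^2\ge c(1+|u|).$$

Start the path at $y$ and stop it on leaving $W$, translated to $y$. Its two regrets then sum to at least $c_0h$, for a fixed $c_0>0$.

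**Averaging.** Fix a policy, and translate it to start at a deterministic point $y$. By stationarity this does not change $\mathbb E\mathcal R$. Let $R_y(f)$ be the expectation, under the loss $f$, of its stopped regret truncated at $c_0h$. Lemma 4 and the previous paragraph give

$$R_y(q)+R_y(q-\psi_y)\ge c_0h/2$$

whenever $q\in\mathcal A$ and $y\in[y^*-2\epsilon,y^*-\epsilon]$.

The law of $q-\psi_y$ has density $\exp(-\xi/\Lambda-1/(2\Lambda^2))$ with respect to the prior, where $\xi$ is standard normal. Hence $\mathbb ER_y(q-\psi_y)\le2\mathbb E\mathcal R+\mathcal N$, while $\mathbb ER_y(q)\le\mathbb E\mathcal R$. Integrating over $y\in I_0$ yields

$$\mathbb E\mathcal R\ge c\,h\,\epsilon\,\mathbb P(\mathcal A)-\mathcal N\ge\exp\big[-a-(\beta+2\eta+o(1))r^{5/3}\big]-\mathcal N .$$

As $\eta\to0$, the exponent divided by $\Lambda^{5/11}$ tends to $-\frac5{11}\kappa-\frac6{11}\kappa=-\kappa$. Together with (15), this proves the second result.

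**Theorem 2.** *For the model of Section 2 with a static loss and $D=1$, as $\lambda\to\infty$,*

$$\Delta(\lambda)=\exp\big[-(\kappa+o(1))(\log\lambda)^{5/11}\big],\qquad \kappa=\frac{11}5\Big(\frac{81}{2^{18}\pi\theta^4}\Big)^{1/11}.$$

*The expected regret of the greedy learner of Section 5.1 satisfies the same formula.*

## 6 Conclusion

For a fully actuated system with a square-exponential loss, the average optimal controller becomes exact at high sampling rates, but very slowly. The rate is set by two things: how far samples from a small window can be extrapolated, and how far an informed controller travels within its horizon. For a static loss on the line, no exploration bonus can improve the leading constant in the exponent over that of the greedy learner, although it may improve lower-order terms.

The constant is not determined here for $D\ge2$ or for time-varying losses. In higher dimensions a path does not sample the transverse directions as it moves, so the argument of Section 5.1 does not carry over. The other open question is an uncertain drift, as allowed in [1]. A drift can carry the state far at no control cost, and so may change the tail (6) on which both exponents rest.
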